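# Equilibrium in choice for generalized games with arbitrarily many players and possibly empty choice sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a generalized game in choice form has an equilibrium with no assumption on the sets of profiles at which the players are able to choose. The set of players is arbitrary, and only the ranges of the choice correspondences have to be relatively compact. When the lower sections are open, neither local convexity nor a linear structure is needed. In locally convex spaces, open lower sections can be replaced by the continuous inclusion property, or by lower semicontinuity with finite-dimensional values. In particular, the theorems of Gale and Mas-Colell and of He and Yannelis hold for any set of players, without metrizability or paracompactness. We give applications to abstract economies and to systems of vector quasi-equilibrium problems.

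## 1. Introduction and Preliminaries

Many equilibrium problems reduce to the following one. Given correspondences $T_i:X=\prod_{j\in N}X_j\to 2^{X_i}$, find $x^*\in X$ such that

$$\text{for each } i\in N,\qquad T_i(x^*)=\emptyset\quad\text{or}\quad x_i^*\in T_i(x^*).\tag{1}$$

The equilibrium in choice of Stefanescu, Ferrara and Stefanescu [16] is of this kind. Patriche [15, Theorem 1] proved its existence for generalized games under four hypotheses:

- a) the strategy sets are compact convex subsets of Hausdorff locally convex spaces;
- b) the set $W_i$ on which player $i$ has a choice is nonempty and closed;
- c) the lower sections of the choice sets are open;
- d) their upper sections are convex or empty.

By c), the set $W_i$ is also open, so b) and connectedness force it to be the whole space. Thus the first alternative in (1) never occurs in that theorem. Our aim is to delete b) and, at the same time, to weaken each of a), c) and d).

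We recall the closest earlier results. When all values are nonempty, Ma [12] treated arbitrary families of sets with convex sections in products of compact convex subsets of Hausdorff topological vector spaces. Horvath [8] replaced convexity by contractibility conditions. Wu [18] treated arbitrary families of lower semicontinuous correspondences with nonempty closed convex values in compact metrizable subsets of locally convex spaces.

When empty values are allowed, Gale and Mas-Colell [5] obtained (1) for finitely many lower semicontinuous convex valued correspondences in finite dimension. He and Yannelis [6] obtained it under the continuous inclusion property, for countably many players with compact convex metrizable strategy sets in locally convex spaces. The maximal element theorems of Toussaint [17] and of Deguire, Tan and Yuan [4] allow any set of players, but they assume that $x_i\notin T_i(x)$ everywhere, which excludes the second alternative in (1).

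Two difficulties appear in the general case. The usual proof selects from $T_i$ on its domain (see [19], [9]). This domain need not be paracompact, and a selection may not exist (Example 1). Moreover, the set of points satisfying (1) for a given $i$ need not be closed, so the finite intersection property does not lead from finite to infinite games. We overcome both difficulties with an intersection principle for nonclosed sets, Lemma 3, which is the main new tool. Its use of minimal essential sets is inspired by Kinoshita [11].

We now fix the terminology. Let $T:X\to2^Y$ be a correspondence between topological spaces. Its *domain* is $W(T)=\{x:T(x)\neq\emptyset\}$, and its *lower sections* are the sets $\{x:y\in T(x)\}$. It is *lower semicontinuous* if $\{x:T(x)\cap V\ne\emptyset\}$ is open for every open $V\subset Y$. The correspondence whose graph is the closure of $\operatorname{Gr}T$ is denoted by $\overline T$. For a nonempty set $O\subset X$ we put
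$$T[O]=\bigcap_{x\in O}T(x).$$

We say that $T$ has the *local intersection property* if every point of $W(T)$ has an open neighborhood $O$ with $T[O]\neq\emptyset$. A convex valued $T$ has the *continuous inclusion property* [6] if every point of $W(T)$ has an open neighborhood $O$ on which $T$ contains a correspondence with nonempty convex values and with graph closed in $O\times Y$. A nonempty space is *homotopically trivial* if every continuous map into it from the boundary of a simplex extends over the simplex.

**Definition 1.** Let $X,Y$ be Tychonoff spaces. A correspondence $T:X\to2^Y$, possibly with empty values, is *regular* if all its values lie in a nonempty compact set $D\subset Y$ and one of the conditions (R1)–(R4) holds.

**(R1)** $Y$ is contractible, $T$ has the local intersection property, and $T[O]$ is empty or homotopically trivial for every nonempty open $O\subset X$.

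In the other three conditions, $Y$ is a convex subset of a Hausdorff locally convex space and $T$ has convex values.

**(R2)** $T$ has the continuous inclusion property.

**(R3)** $T$ is lower semicontinuous and each of its values is finite-dimensional. No common bound on the dimensions is required.

**(R4)** $T$ is lower semicontinuous, its values are closed, and $D$ is metrizable.

In all four cases $W(T)$ is open. The condition on $T[O]$ in (R1) goes back to Horvath [8], and it holds automatically for convex values.

We use two classical results.

**Lemma 1** (Himmelberg [7]). *Let $Y$ be a nonempty convex subset of a Hausdorff locally convex space. If $S:Y\to2^Y$ has a closed graph and nonempty convex values, all contained in one compact subset of $Y$, then $S$ has a fixed point.*

**Lemma 2** (Michael [13]). *A lower semicontinuous correspondence with nonempty closed convex values, from a paracompact Hausdorff space to a Banach space, has a continuous selection.*

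Section 2 presents the equilibrium theorems and examples. Section 3 gives an application to vector quasi-equilibrium problems, and Section 4 concludes. The proofs are given in the Appendix.

## 2. Equilibrium results

Let $N$ be any nonempty set, $X=\prod_{i\in N}X_i$ and $X_{-i}=\prod_{j\neq i}X_j$. We use the model of [15].

**Definition 2.** A *generalized game in choice form* $(X_i,A_i,F_i,\mathcal C_i)_{i\in N}$ consists of strategy sets $X_i$, constraint correspondences $A_i,F_i:X_{-i}\to2^{X_i}$, and choice sets $\mathcal C_i\subset \operatorname{Gr}A_i\times\operatorname{Gr}F_i\subset X\times X$. The upper and lower sections of $\mathcal C_i$ are
$$\mathcal C_i(x_{-i},y_{-i})=\{(x_i,y_i):(x,y)\in\mathcal C_i\},\qquad \mathcal C_i(x_i,y_i)=\{(x_{-i},y_{-i}):(x,y)\in\mathcal C_i\}.$$

**Definition 3.** A pair $(x^*,y^*)\in X\times X$ is an *equilibrium in choice* if, for every $i\in N$,
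$$\big(A_i(x^*_{-i})\times F_i(y^*_{-i})\big)\cap\mathcal C_i(x^*_{-i},y^*_{-i})\neq\emptyset\ \Longrightarrow\ (x^*,y^*)\in\mathcal C_i .$$
It is *strong* if it belongs to every $\mathcal C_i$.

The following is our main result.

**Theorem 1.** *Let $(X_i,A_i,F_i,\mathcal C_i)_{i\in N}$ be a generalized game in choice form with an arbitrary set of players. Suppose that, for every $i\in N$:*

*a) $X_i$ is a nonempty Tychonoff space;*

*b) the correspondence $(x_{-i},y_{-i})\mapsto\mathcal C_i(x_{-i},y_{-i})\subset X_i\times X_i$ is regular.*

*Then the game has an equilibrium in choice. If all upper sections are nonempty, this equilibrium is strong.*

Different players may satisfy different conditions among (R1)–(R4). The next special case already contains Theorems 1 and 2 of [15].

**Corollary 1.** *A generalized game in choice form has an equilibrium in choice provided that, for every $i\in N$:*

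*a) $X_i$ is a nonempty convex subset of a Hausdorff topological vector space;*

*b) the lower sections of $\mathcal C_i$ are open;*

*c) the upper sections of $\mathcal C_i$ are convex or empty, and they all lie in one compact subset of $X_i\times X_i$.*

We deduce Theorem 1 from a fixed point theorem in which a player's choice may also depend on that player's own strategy.

**Theorem 2.** *Let $(X_i)_{i\in N}$ be any family of nonempty Tychonoff spaces, and let $T_i:X\to2^{X_i}$ be regular for every $i\in N$. Then some $x^*\in X$ satisfies* (1).

**Remark 1.** Case (R3) extends the theorem of Gale and Mas-Colell to any set of players and to infinite-dimensional strategy sets. Case (R4) extends Wu's theorem to correspondences with empty values.

Case (R2) extends the theorem of He and Yannelis, including the form in which the continuous inclusion property is required, at each point violating (1), only of one of the players who violate it. To see this, replace $T_i(x)$ by $\emptyset$ outside the open set of points of $W(T_i)$ at which the property holds, and apply Theorem 2.

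**Remark 2.** For one player and nonempty convex values, case (R1) gives the Fan–Browder theorem for compact correspondences on arbitrary convex subsets of Hausdorff topological vector spaces. This was a question of Ben-El-Mechaiekh, which has been approached through Cauty's work on the Schauder conjecture (see [14], [3]). Our proof does not use that work.

The first example shows that Theorem 2 cannot be obtained by selecting on the domains.

**Example 1.** Let $X=[0,1]^{\omega_1}$, with unit vectors $e_\gamma$, and let $T(x)=\operatorname{co}\{e_\gamma:x_\gamma>0\}$. This correspondence has convex values and open lower sections, and its domain is $W=X\setminus\{0\}$. Suppose that $S\subset T$ has nonempty values on $W$ and a graph closed in $W\times X$.

Let $x^\alpha$ be the indicator function of $[\alpha,\omega_1)$. Choose inductively $\alpha_1<\alpha_2<\cdots$ and $y^n\in S(x^{\alpha_n})$ supported in $[\alpha_n,\alpha_{n+1})$. For $\alpha=\sup_n\alpha_n<\omega_1$ we get $(x^{\alpha_n},y^n)\to(x^\alpha,0)$, although $0\notin T(x^\alpha)$. Hence no such $S$ exists. In particular, $T$ has no continuous selection on $W$.

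Under (R3), even local selections can fail to exist. On the same cube, let $T(0)=\{0\}$ and $T(x)=(0,1]$ for $x\neq0$. Suppose that $S\subset T$ had nonempty values and a closed graph on an open neighborhood of $0$. Then $\{0\}=\bigcap_n\{x:S(x)\subset[0,1/n)\}$ would be a $G_\delta$ subset of $X$, which it is not.

The second example concerns the role of the remaining hypotheses.

**Example 2.** The compact set $D$ cannot be omitted even for one player. Take $X_1=[0,1]$, $X_2=[1,\infty)$ and
$$T_1(x)=(0,1/x_2),\qquad T_2(x)=\{t\in X_2:tx_1>1\}.$$
Both graphs are open, the values are convex, and $T_i$ does not depend on $x_i$. A solution of (1) would have $0<x_1<1/x_2$. Then $T_2(x)\neq\emptyset$, so $x_1x_2>1$, a contradiction.

Nor is lower semicontinuity with convex values enough. On $[0,1]^{\mathbb N}$, let $T(x)$ be the set of sequences that are eventually $1$ if $x$ is eventually $0$, and the set of sequences that are eventually $0$ otherwise. All values are convex and dense, so $T$ is lower semicontinuous, but it has no fixed point.

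We turn to the generalized abstract economies of Kim and Tan [10], in the variant of [15]. Here agent $i$ has constraints $A_i,F_i:X_{-i}\to2^{X_i}$ and preferences $P_i:X\times X\to2^{X_i}$. Put $B_i(x,y)=A_i(x_{-i})\cap P_i(x,y)$.

**Theorem 3.** *Suppose that, for every $i\in N$:*

*a) $X_i$ is a nonempty convex subset of a Hausdorff topological vector space $E_i$;*

*b) $A_i$ and $F_i$ have nonempty convex values, all contained in one compact subset of $X_i$;*

*c) $x_i\notin\operatorname{co}B_i(x,y)$ for all $(x,y)\in X\times X$;*

*d) either $A_i,F_i,B_i$ have open lower sections, or $E_i$ is locally convex and $A_i,F_i,B_i$ are lower semicontinuous with finite-dimensional values.*

*Then there is $(x^*,y^*)\in X\times X$ such that, for all $i\in N$,*
$$x_i^*\in\overline{A_i}(x^*_{-i}),\qquad y_i^*\in F_i(y^*_{-i}),\qquad A_i(x^*_{-i})\cap P_i(x^*,y^*)=\emptyset .$$

## 3. Systems of vector quasi-equilibrium problems

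For each $i\in N$, let $Y_i$ be a topological vector space, let $C_i:X_{-i}\to2^{Y_i}$ have convex cones as values, and let $f_i:X\times X\times X_i\to2^{Y_i}$ have nonempty values. The problem SGVQEP (I) of [15] asks for $(x^*,y^*)\in X\times X$ such that, for every $i\in N$,
$$x_i^*\in\overline{A_i}(x_{-i}^*),\qquad y_i^*\in\overline{F_i}(y_{-i}^*),\qquad f_i(x^*,y^*,u)\subset C_i(x^*_{-i})\ \text{ for all }u\in A_i(x^*_{-i}).$$

Theorem 3 solves it without local convexity or compactness of the strategy sets. The quasi-convexity assumption below concerns the last variable, so the result complements Theorems 6 and 7 of [15] and does not contain them.

**Theorem 4.** *Suppose that, for every $i\in N$, conditions a) and b) of Theorem 3 hold, and that:*

*c) $A_i$ and $F_i$ have open lower sections, and $C_i$ has a closed graph;*

*d) $f_i(\cdot,\cdot,u)$ is lower semicontinuous for every $u\in X_i$;*

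*e) $f_i(x,y,x_i)\subset C_i(x_{-i})$ for all $(x,y)$;*

*f) for all $(x,y)$, all $u_1,u_2\in X_i$ and all $u\in\operatorname{co}\{u_1,u_2\}$, there is $k\in\{1,2\}$ with $f_i(x,y,u_k)\subset f_i(x,y,u)+C_i(x_{-i})$.*

*Then SGVQEP (I) has a solution.*

## 4. Concluding remarks

For regular choice correspondences, the existence of equilibrium requires no condition on their domains and no bound on the number of players. The proof never selects on a whole domain. It settles the players in countable groups, each time on a compact set which still meets every finite system of requirements of the remaining players.

We have kept local convexity in (R2)–(R4). Without it, the case of one single-valued continuous map is already Schauder's problem, which we do not address.

## 5. Appendix

*Proof of Theorem 1 and Corollary 1.* Every upper section of $\mathcal C_i$ is contained in $A_i(x_{-i})\times F_i(y_{-i})$. Hence the premise in Definition 3 says exactly that the upper section is nonempty.

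Identify $X\times X$ with $\prod_i(X_i\times X_i)$ and put $T_i(x,y)=\mathcal C_i(x_{-i},y_{-i})$. The projection onto $X_{-i}\times X_{-i}$ is continuous and open, so $T_i$ is regular. Theorem 2 now gives Theorem 1.

In Corollary 1, the set $X_i\times X_i$ is a contractible Tychonoff space, open lower sections give the local intersection property, and intersections of upper sections are convex. So (R1) holds. ∎

The proof of Theorem 2 rests on the following principle, in which the sets $H_i$ need not be closed.

**Lemma 3.** *Let $K$ be a nonempty compact Hausdorff space. For each $i\in N$, let $H_i\subset K$, and let $\mathcal G_i$ be a family of closed subsets of $K$, called tests, with $K\in\mathcal G_i$. Assume:*

**(P1)** *$\bigcap_{i\in J}G_i\neq\emptyset$ whenever $J\subset N$ is finite and $G_i\in\mathcal G_i$ for $i\in J$.*

**(P2)** *For each $i\in N$, every nonempty closed $Z\subset K$ has a nonempty relatively open subset $\Omega$ with the following property. For every compact $B\subset\Omega$ and every $G\in\mathcal G_i$, there is a closed set $B'\subset B\cap H_i$ such that each open set containing $B'$ contains $B\cap G'$ for some $G'\in\mathcal G_i$ with $G'\subset G$.*

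*Then $\bigcap_{i\in N}H_i\neq\emptyset$.*

*Proof.* Let $R\subset N$ and let $\mathbf G=(G_i)_{i\in R}$ be a family of tests, $G_i\in\mathcal G_i$. Write $[\mathbf G]=K\cap\bigcap_{i\in R}G_i$. For a second such family, write $\mathbf G'\le\mathbf G$ if $G'_i\subset G_i$ for all $i\in R$. Let $\mathbf 1$ denote the family in which every test is $K$.

Call a closed set $Z\subset K$ *$(R,\mathbf G)$-essential* if it meets $[\mathbf G']$ for every $\mathbf G'\le\mathbf G$. Such a set is nonempty. It remains essential when $R$ is replaced by a subset and $\mathbf G$ by its restriction. By compactness, the intersection of a chain of $(R,\mathbf G)$-essential sets is $(R,\mathbf G)$-essential.

*Step 1: one player.* Let $Z$ be $(R,\mathbf G)$-essential and let $i\in R$. We claim that there are a family $\mathbf G'\le\mathbf G$, differing from $\mathbf G$ at finitely many indices, and a closed set $Z'\subset Z\cap H_i$ which is $(R\setminus\{i\},\mathbf G')$-essential.

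By Zorn's lemma, we may assume that $Z$ is a minimal $(R,\mathbf G)$-essential set. Take $\Omega\subset Z$ as in (P2). The closed set $Z\setminus\Omega$ is not essential, so it misses $[\mathbf G']$ for some $\mathbf G'\le\mathbf G$. By compactness, it already misses the intersection of finitely many $G'_j$. We may therefore take $G'_j=G_j$ for all other $j$.

The compact set $B=Z\cap[\mathbf G']$ lies in $\Omega$ and is $(R,\mathbf G')$-essential. Let $Z'=B'$ be the set given by (P2) for $B$ and $G_i'$. Suppose that $Z'$ misses $[\mathbf G'']$, where $\mathbf G''$ is indexed by $R\setminus\{i\}$ and $G''_j\subset G'_j$ for all such $j$. Then the open set $K\setminus[\mathbf G'']$ contains $B\cap G_i''$ for some test $G_i''\subset G_i'$. This contradicts the essentiality of $B$ and proves the claim.

*Step 2: a countable group of players.* Let $Z$ be $(R,\mathbf 1)$-essential, with $R\neq\emptyset$. We claim that there are a nonempty $J\subset R$ and a closed set $Z'\subset Z\cap\bigcap_{j\in J}H_j$ which is $(R\setminus J,\mathbf 1)$-essential.

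Start from $(Z_0,R_0,\mathbf G^0)=(Z,R,\mathbf 1)$ and a queue consisting of one element of $R$. At stage $n$, remove the first index $i$ from the queue and apply Step 1 to it. This gives $(Z_{n+1},R_{n+1},\mathbf G^{n+1})$ with $R_{n+1}=R_n\setminus\{i\}$. Append to the queue the finitely many indices of $R_{n+1}$ whose tests have just changed and which are not already waiting. Stop if the queue is empty, and otherwise continue.

The queue is always finite, so every index which enters it is removed after finitely many stages. Let $J$ be the set of these indices and let $Z'=\bigcap_nZ_n$. Then $Z'\subset H_j$ for all $j\in J$. An index in $R\setminus J$ belongs to every $R_n$, and its test always remains $K$. Hence every $Z_n$ is $(R\setminus J,\mathbf 1)$-essential, and so is $Z'$.

*Step 3: all players.* Consider the pairs $(Z,R)$ such that $Z$ is $(R,\mathbf 1)$-essential and $Z\subset H_i$ for all $i\notin R$. Order them by inclusion in both coordinates. By (P1) and compactness, $(K,N)$ is such a pair. A chain $(Z_\alpha,R_\alpha)$ has the lower bound $(\bigcap Z_\alpha,\bigcap R_\alpha)$, because each $Z_\alpha$ is $(\bigcap_\beta R_\beta,\mathbf 1)$-essential.

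So there is a minimal pair $(Z,R)$, and Step 2 forces $R=\emptyset$. Thus $\emptyset\neq Z\subset\bigcap_{i\in N}H_i$. ∎

*Proof of Theorem 2.* For each $i$, fix one of the conditions (R1)–(R4) satisfied by $T_i$, together with the compact set $D_i$, and write $W_i=W(T_i)$. Let $h_i:X_i\times[0,1]\to X_i$ be a homotopy from the identity to a constant $a_i$. In cases (R2)–(R4), denote the ambient space by $E_i$, choose $a_i\in D_i$, and take $h_i(y,t)=(1-t)y+ta_i$. Put
$$K_i=h_i(D_i\times[0,1]),\qquad K=\prod_{i\in N}K_i,\qquad H_i=\{x\in K:\ x\notin W_i\ \text{ or }\ x_i\in T_i(x)\}.$$
The space $K$ is compact, and it suffices to construct tests satisfying (P1) and (P2). Every test will have the form $K\cap\Phi$ with $\Phi$ closed in $X$. Closures of subsets of $X$ are taken in $X$.

If $Z\cap W_i=\emptyset$, then (P2) holds with $\Omega=Z$, $B'=B$ and $G'=G$. In checking (P2) we therefore assume that $Z$ meets $W_i$.

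*Step 1: tests in case (R1).* We use the nerve construction of [8]. A *system* consists of the following data:

- finitely many pairs $(Q_m,O_m)_{m\in M}$, where $Q_m\subset O_m\subset X$, the set $Q_m$ is closed, $O_m$ is nonempty and open, and $T_i[O_m]\neq\emptyset$;
- a continuous map $\varphi$ from the geometric nerve $\Sigma$ of $(O_m)_{m\in M}$ to $D_i$, such that $\varphi(\Delta_\sigma)\subset T_i[\bigcap_{m\in\sigma}O_m]$ for every simplex $\Delta_\sigma$ of $\Sigma$;
- an open set $O\subset\bigcup_mQ_m$.

Let $\sigma(x)=\{m:x\in Q_m\}$ and $\Delta_\emptyset=\emptyset$. Then $\varphi(\Delta_{\sigma(x)})\subset T_i(x)$ for all $x$. Put
$$\Phi=(X\setminus O)\cup\{x:x_i\in\varphi(\Delta_{\sigma(x)})\}.$$
The second set is the union, over the simplices of $\Sigma$, of the closed sets $\{x\in\bigcap_{m\in\sigma}Q_m:x_i\in\varphi(\Delta_\sigma)\}$. So $\Phi$ is closed. Let $\mathcal G_i$ consist of all the sets $K\cap\Phi$ obtained in this way. The empty system gives $K$.

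To check (P2), take $\Omega=Z\cap W_i$, a compact set $B\subset\Omega$ and a test $G=K\cap\Phi$. By the local intersection property and the regularity of the space $X$, we can cover $B$ by finitely many open sets $U_l$ such that $\overline{U_l}\subset O'_l$, with $O'_l$ nonempty and open and $T_i[O'_l]\ne\emptyset$. Add the pairs $(\overline{U_l}\setminus O,\,O'_l)$ to the system, and replace $O$ by $O\cup\bigcup_lU_l$.

Extend $\varphi$ to the enlarged nerve by induction on dimension. A new vertex $l$ is sent to any point of $T_i[O'_l]$. The boundary of any other new simplex is already mapped into the set prescribed for that simplex, because $T_i[\,\cdot\,]$ reverses inclusions. This set is nonempty, hence homotopically trivial, so the extension exists.

Let $G'$ be the resulting test. For $x\in O$, neither $\sigma(x)$ nor $\varphi(\Delta_{\sigma(x)})$ has changed, so $G'\subset G$. Since $B\subset\bigcup_lU_l$, we have $B\cap G'\subset H_i$. Thus (P2) holds with $B'=B\cap G'$.

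*Step 2: tests in case (R2).* A *patch* on a closed set $Q\subset X$ is a correspondence $S\subset T_i$, defined on $Q$, with nonempty convex values and a closed graph. The *join* of patches $S_1,\dots,S_r$ on $Q_1,\dots,Q_r$ is
$$x\longmapsto\operatorname{co}\bigcup\{S_m(x):x\in Q_m\}.$$
It is contained in $T_i$ because $T_i$ has convex values. Its graph is the union, over the nonempty sets $\sigma\subset\{1,\dots,r\}$, of the sets
$$\Big\{\Big(x,\sum_{m\in\sigma}\lambda_my_m\Big):\ x\in\bigcap_{m\in\sigma}Q_m,\ \ y_m\in S_m(x),\ \ \lambda\in\Delta_\sigma\Big\}.$$
These sets are closed, since $\lambda$ and the $y_m$ range in compact sets. So the join is a patch on $\bigcup_mQ_m$.

For an open set $O$, possibly empty, and a patch $S$ on $\overline O$, put
$$\Phi=(X\setminus O)\cup\{x\in\overline O:x_i\in S(x)\}.$$
Let $\mathcal G_i$ consist of all these sets $K\cap\Phi$.

To check (P2), take $\Omega=Z\cap W_i$, a compact set $B\subset\Omega$ and a test $G$ given by $(O,S)$. Cover $B$ by finitely many open sets $U_l$ whose closures carry patches $S_l$. Let $O'=O\cup\bigcup_lU_l$, and let $S'$ be the join of $S$ and the restrictions of the $S_l$ to $\overline{U_l}\setminus O$. Then $S'$ is a patch on $\overline{O'}$, and $S'=S$ on $O$. The test $G'$ given by $(O',S')$ satisfies $G'\subset G$ and $B\cap G'\subset H_i$. Again we take $B'=B\cap G'$.

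*Step 3: selections in cases (R3) and (R4).* A *reduction* of $T_i$ is a convex valued correspondence $L\subset T_i$ with domain $W_i$ whose graph is relatively open in $\operatorname{Gr}T_i$. Every reduction is lower semicontinuous, because $T_i$ is.

We claim that there is a nonempty relatively open set $\Omega\subset Z\cap W_i$ such that every reduction $L$ has a continuous selection on every compact $B\subset\Omega$. By a partition of unity on $B$, it is enough to find a continuous selection near each $x_0\in B$.

In case (R4), take $\Omega=Z\cap W_i$. Since $D_i$ is compact and metrizable, countably many continuous linear functionals $p_n$ separate its points. Scale them so that $|p_n|\le2^{-n}$ on $D_i$. Then $p=(p_n)$ embeds $D_i$ in $\ell^2$ and preserves convex combinations.

Choose $y_0\in L(x_0)$. Apply Lemma 2 on $B$ to $x\mapsto p(T_i(x))$, with the value at $x_0$ replaced by $\{p(y_0)\}$; this replacement preserves lower semicontinuity. Composing with $p^{-1}$ gives a continuous selection of $T_i$ through $(x_0,y_0)$. Near $x_0$ it selects from $L$, since $\operatorname{Gr}L$ is relatively open.

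In case (R3), the function $\dim T_i(x)$ is lower semicontinuous on $W_i$, because affine independence survives small perturbations. The space $Z\cap W_i$ is locally compact. By Baire's theorem, the dimension is bounded on some nonempty open subset of it. Let $k$ be the maximum there, and let $\Omega$ be the part of that subset where the maximum is attained. Then $\Omega$ is nonempty and open in $Z$. Since $L(x)$ is nonempty and relatively open in the convex set $T_i(x)$, we have $\dim L(x)=k$ on $\Omega$.

Choose a continuous linear map $\pi:E_i\to\mathbb R^k$ which is injective on the affine hull of $L(x_0)$, and an interior point $b$ of $\pi(L(x_0))$. Let
$$\Theta=\{x\in B:b\in\operatorname{int}\pi(L(x))\}.$$
For $x\in\Theta$, the map $\pi$ is bijective from the affine hull of $L(x)$ onto $\mathbb R^k$. So there is a unique $s(x)\in L(x)$ with $\pi(s(x))=b$.

Given $x_1\in\Theta$, choose $y_0,\dots,y_k\in L(x_1)$ whose images span a simplex with $b$ in its interior. The same holds for all $y_0',\dots,y_k'$ close to these points, and the barycentric coordinates $\lambda'_j$ of $b$ depend continuously on them. For $x\in B$ near $x_1$, lower semicontinuity lets us take $y_j'\in L(x)$ as close to $y_j$ as we wish. Then $x\in\Theta$ and $s(x)=\sum_j\lambda_j'y_j'$. Hence $\Theta$ is open in $B$ and $s$ is continuous. The claim is proved.

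*Step 4: tests in cases (R3) and (R4).* Let $\mathcal G_i$ consist of the sets $K\cap\Phi$, where $\Phi$ is closed in $X$ and
$$\Phi\supset(X\setminus Q)\cup\{x:x_i\in L(x)+V\}\tag{2}$$
for some reduction $L$, some set $Q\subset W_i$ closed in $X$, and some neighborhood $V$ of $0$ in $E_i$. Clearly $K\in\mathcal G_i$.

We shall use the following operation. Let $P\subset W_i$ be closed in $X$, let $g:P\to E_i$ be continuous, and let $U$ be an open absolutely convex neighborhood of $0$ such that $g(x)\in L(x)+U$ on $P$. To *cut $L$ along $g$* is to replace $L(x)$ by $L(x)\cap(g(x)+U)$ for $x\in P$. The result is again a reduction: its values on $W_i$ are nonempty and convex, and we have removed from the graph the closed set $\{(x,y):x\in P,\ y-g(x)\notin U\}$.

To check (P2), take $\Omega$ from Step 3, a compact set $B\subset\Omega$, and a test $G=K\cap\Phi$ as in (2). Let $s$ be a continuous selection of $L$ on $B$, and put
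$$B'=\{x\in B:x_i=s(x)\}\subset H_i .$$
Let an open set containing $B'$ be given. By compactness, it contains $\{x\in B:x_i-s(x)\in V_0\}$ for some closed neighborhood $V_0$ of $0$. Choose an open absolutely convex neighborhood $U$ of $0$ with $5U\subset V\cap V_0$. Let $L_1$ be obtained by cutting $L$ along $s$.

For each point $z$ of the compact set $B\cup(Q\cap K)\subset W_i$, choose $y_z\in L_1(z)$. Choose also a continuous function $\beta_z:X\to[0,1]$ with $\beta_z(z)=1$ which vanishes outside the open set $\{x:L_1(x)\cap(y_z+U)\ne\emptyset\}$. Finitely many of these functions have a sum $\beta$ exceeding $1/2$ on $B\cup(Q\cap K)$. Using only those, put
$$O=\{x:\beta(x)>1/2\},\qquad g(x)=\frac1{\beta(x)}\sum_z\beta_z(x)y_z\quad(x\in\overline O).$$
Then $\overline O\subset W_i$, and $g(x)\in L_1(x)+U$ by convexity. Let $L_2$ be obtained by cutting $L_1$ along $g$, and define the closed set
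$$\Phi'=(X\setminus O)\cup\{x\in\overline O:x_i-g(x)\in\operatorname{cl}(2U)\}.$$
It satisfies (2) with the data $L_2,\overline O,U$. So $G'=K\cap\Phi'$ is a test.

Let $x\in G'$. If $x\notin O$, then $x\notin Q$, and so $x\in\Phi$. If $x\in O$, then
$$x_i\in g(x)+3U\subset L_1(x)+4U\subset L(x)+V,$$
and again $x\in\Phi$. Thus $G'\subset G$. If moreover $x\in B$, then $x\in O$ and $x_i\in L_1(x)+4U\subset s(x)+5U\subset s(x)+V_0$. Hence $B\cap G'$ lies in the given open set, and (P2) holds.

*Step 5: verification of (P1).* Let $J$ be finite, and let $K\cap\Phi_i$, $i\in J$, be tests, each with its defining data. We first define convex sets $Y_i$ and continuous maps $\psi_i:Y_i\to X_i$.

In case (R1), let $Y_i$ be the full simplex on $M\cup\{0\}$, where $0$ is a new vertex. The map $\varphi:\Sigma\to D_i$ is homotopic in $K_i$ to a constant. By the homotopy extension property of the pair $(Y_i,\Sigma)$, it extends to a continuous map $\psi_i:Y_i\to K_i$. In the other cases, let $Y_i=\operatorname{co}D_i\supset K_i$ and let $\psi_i$ be the inclusion.

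The product $Y=\prod_{i\in J}Y_i$ is a convex subset of a Hausdorff locally convex space. It is $\sigma$-compact and Tychonoff, hence normal. Define $\psi:Y\to X$ by $\psi(y)_i=\psi_i(y_i)$ for $i\in J$ and $\psi(y)_i=a_i$ otherwise. Writing $x=\psi(y)$, we now define correspondences $S_i^*:Y\to2^{Y_i}$.

In case (R1), put $Q_0=X\setminus O$, and let $S_i^*(y)$ be the face spanned by $\{m\in M\cup\{0\}:x\in Q_m\}$. This set of vertices is nonempty because $O\subset\bigcup_{m\in M}Q_m$. If $y_i\in S_i^*(y)$, then $x\in\Phi_i$ and $x_i\in K_i$.

In case (R2), let
$$S_i^*(y)=\begin{cases}S(x),&x\in O,\\ \operatorname{co}(S(x)\cup\{a_i\}),&x\in\overline O\setminus O,\\ \{a_i\},&x\notin\overline O.\end{cases}$$
Its graph is closed by the argument used for joins. Its values lie in $K_i$, because $S(x)$ is a convex subset of $D_i$. Again, $y_i\in S_i^*(y)$ implies $x\in\Phi_i$ and $x_i\in K_i$.

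In cases (R3) and (R4), let $L,Q,V$ be as in (2), and fix an open absolutely convex neighborhood $U_i\subset V$ of $0$. Choose $d_1,\dots,d_r\in D_i$ with $D_i\subset\bigcup_k(d_k+U_i)$. The open sets
$$\{y:x\notin Q\},\qquad\{y:L(x)\cap(d_k+U_i)\neq\emptyset\}\quad(k=1,\dots,r)$$
cover $Y$. Take a subordinate partition of unity $\lambda_0,\lambda_1,\dots,\lambda_r$, and let $S_i^*(y)$ consist of the single point
$$\lambda_0(y)a_i+\sum_{k=1}^r\lambda_k(y)d_k .$$
This point is $a_i$ if $\lambda_0(y)=1$. Otherwise it belongs to
$$\lambda_0(y)a_i+(1-\lambda_0(y))\big(L(x)+U_i\big)\subset K_i+U_i .$$
If $x\in Q$, then $\lambda_0(y)=0$ and the point belongs to $L(x)+U_i$. Thus $y_i\in S_i^*(y)$ implies $x\in\Phi_i$ and $x_i\in K_i+U_i$.

In every case, $S_i^*$ has a closed graph and nonempty convex values contained in one compact subset of $Y_i$. Lemma 1, applied to $\prod_{i\in J}S_i^*$, gives a point $x^{\mathbf U}\in\bigcap_{i\in J}\Phi_i$, where $\mathbf U$ denotes the family of the chosen neighborhoods $U_i$. This point differs from some $z^{\mathbf U}\in K$ only in the coordinates $i\in J$ of type (R3) or (R4), and there by elements of $U_i$.

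Let the $U_i$ shrink to $0$. A subnet of $(z^{\mathbf U})$ converges to some $z\in K$, and the corresponding subnet of $(x^{\mathbf U})$ has the same limit. The sets $\Phi_i$ are closed in $X$, so $z\in K\cap\bigcap_{i\in J}\Phi_i$. This proves (P1).

Lemma 3 now yields a point $x^*\in\bigcap_{i\in N}H_i$, and this point satisfies (1). ∎

*Proof of Theorem 3.* We use the classical device of switching between constraints and preferences (see [5], [2]). The set $M_i=\{(x,y):x_i\in\overline{A_i}(x_{-i})\}$ is closed. Split agent $i$ into two players, who control $x_i$ and $y_i$, with the correspondences
$$T_i(x,y)=\begin{cases}\operatorname{co}B_i(x,y),&(x,y)\in M_i,\\ A_i(x_{-i}),&(x,y)\notin M_i,\end{cases}\qquad\qquad T_i'(x,y)=F_i(y_{-i}).$$
Since $\operatorname{co}B_i\subset A_i$, for every $V\subset X_i$ we have
$$\{T_i\cap V\neq\emptyset\}=\{\operatorname{co}B_i\cap V\ne\emptyset\}\cup\big(\{A_i\cap V\ne\emptyset\}\setminus M_i\big).$$
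Taking convex hulls of the values preserves open lower sections [19] and lower semicontinuity [1]. Apply the identity to singletons $V$ in the first case of d), and to open sets $V$ in the second. It follows that $T_i$ satisfies (R1) or (R3), and the same is true of $T_i'$.

Let $(x^*,y^*)$ be given by Theorem 2. Since $F_i$ has nonempty values, $y_i^*\in F_i(y^*_{-i})$. By c) and the definition of $M_i$, we never have $x_i\in T_i(x,y)$. Therefore $T_i(x^*,y^*)=\emptyset$. As $A_i$ has nonempty values, this means that $(x^*,y^*)\in M_i$ and $B_i(x^*,y^*)=\emptyset$. ∎

*Proof of Theorem 4.* Put $P_i(x,y)=\{u\in X_i:f_i(x,y,u)\not\subset C_i(x_{-i})\}$.

Let $u\in P_i(x,y)$ and choose $z\in f_i(x,y,u)\setminus C_i(x_{-i})$. Since $C_i$ has a closed graph, some open neighborhood $V$ of $z$ misses $C_i(x'_{-i})$ for all $x'$ near $x$. By d), the set $f_i(x',y',u)$ meets $V$ for all $(x',y')$ near $(x,y)$. So $P_i$ has open lower sections, and hence so does $B_i$.

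Let $u\in\operatorname{co}\{u_1,u_2\}$ with $u\notin P_i(x,y)$. By f), for some $k$ we have
$$f_i(x,y,u_k)\subset C_i(x_{-i})+C_i(x_{-i})\subset C_i(x_{-i}),$$
that is, $u_k\notin P_i(x,y)$. Thus $P_i(x,y)$ is convex. By e), it does not contain $x_i$, so $x_i\notin\operatorname{co}B_i(x,y)$. The pair given by Theorem 3 solves SGVQEP (I). ∎
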